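# Succinct Automata Can Force Exponential Horizons in Reinforcement Learning from Linear Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two costs of reinforcement learning (RL) from a linear temporal logic (LTL) specification: the size of the automaton that issues rewards, and the horizon $1/(1-\gamma)$ at which these rewards yield a correct policy. We construct formulas of length $O(k)$ that have good-for-MDP automata with $2^{O(k)}$ states, together with Markov decision processes (MDPs) indexed by a length $\ell$. On these MDPs, the two-discount reward of Bozkurt et al. needs only a horizon linear in $\ell$ when it uses a deterministic automaton of doubly exponential size. Every reward machine that reads only labels and is smaller by a factor above $5\cdot2^{k/2}$ needs a horizon exponential in $\ell$. This holds even with arbitrary real rewards, random transitions and transitions chosen by the agent. For machines with $2^\mu$ states, where $k\ll\mu\le 2^k/6-k$, we give MDPs on which the best horizon grows exponentially in $\ell$ with base $(1+o(1))2^k/\mu$. The two-discount reward attains this base. Finally, for machines without random transitions, MDPs with $2^{O(k)}$ states already force either the size or the horizon to be doubly exponential.

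## I. Introduction

LTL is a common language for robotic tasks that never terminate, such as patrolling or serving requests. When the environment is an unknown MDP, a controller can be learned by translating the formula into an automaton, composing it with the environment, and rewarding accepting states [1], [2]. In particular, Bozkurt et al. [1] use a limit-deterministic Büchi automaton (LDBA) with two discount factors. They prove that, beyond some threshold on the discount, maximizing the return also maximizes the satisfaction probability.

One line of work seeks smaller automata, since LDBAs can be doubly exponential in the formula [3]. It is enough for the automaton to be good for MDPs (GFM) [4], and GFM automata can be exponentially more succinct than deterministic ones [5]. For recurring tasks $\square\lozenge\psi$ with $\psi$ co-safe, Weinhuber et al. [6] obtain GFM automata of singly exponential size. Substituting them into [1] saves an exponential in the size of the Q-table and preserves the asymptotic guarantee.

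A second line of work concerns the discount. Sufficient discount factors have been expressed through visit counts and hitting times in the product MDP [7], [8], and the convergence rate of dynamic programming has been analyzed in [9]. On the negative side, no discounted reward preserves optimality for all transition probabilities [10], and LTL objectives are in general not PAC-learnable [11]. However, the positive results take the automaton as given, and the negative results rely on arbitrarily rare transitions of the environment. Neither tells us whether a smaller automaton must be paid for with a longer horizon, or whether a better reward design could avoid this price.

In this paper we show that, for some tasks, *no reward design based on labels avoids it*. Our formulas belong to the fragment of [6]. In our environments, an optimal controller makes one binary decision and needs no memory. Nevertheless, a subexponential horizon requires almost as many states as a deterministic automaton (Theorem 1). For a range of smaller sizes, we determine the base of the exponential asymptotically on a family of MDPs, and the reward of [1] attains it (Theorem 2). Both lower bounds hold even for machines designed with full knowledge of the MDP. For machines without random transitions, the MDP can also be made small if it is chosen after the machine (Theorem 3).

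Two ingredients of the construction are classical. Testing whether a requested item occurs in a list is the usual source of doubly exponential lower bounds for LTL [12], [3]. Iterating a language between separators, so that a small automaton must guess repeatedly, comes from the study of limited nondeterminism [13]. Those arguments concern acceptors, whereas a reward machine need not recognize any language and may use rewards of any sign and magnitude. We therefore turn the cut-and-paste argument into an inequality between Bellman operators that does not depend on the scale of the rewards.

Section II gives the definitions and the problem. Section III presents the constructions and the proofs. Section IV treats finite episodes and a numerical case, and Section V concludes.

## II. Preliminaries and Problem Statement

We write $[N]=\{1,\dots,N\}$. Maxima and inequalities of vectors are taken coordinatewise.

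### A. Markov Decision Processes and Reward Machines

A labeled MDP $\mathcal M=(S,A,P,s_0,\mathrm{AP},L)$ has finite sets of states and actions, transition probabilities $P$, an initial state $s_0$, and a labeling $L:S\to\Sigma$, where $\Sigma=2^{\mathrm{AP}}$. We use the following generalization of reward machines [14].

**Definition 1.** A *reward machine* has a finite state set $Q$, an initial state $q_0$, and a finite set $C$ of choices. In state $q$, on letter $\alpha\in\Sigma$ and choice $c\in C$, it moves to $q'$ with probability $\delta(q,\alpha,c,q')$. This move has a reward $r(q,\alpha,c,q')\in\mathbb R$ and a discount $\Gamma(q,\alpha,c,q')\in[0,1]$. The *horizon* of the machine is $1/(1-\max\Gamma)$. The machine is *coin-free* if $\delta$ takes only the values $0$ and $1$.

In a product state $\langle s,q\rangle$, the agent observes both components and selects an action $a$ and a choice $c$. The MDP moves according to $a$. Independently, the machine moves on the letter $L(s)$ according to $c$. The return of a path is $\sum_{t\ge0}r_t\prod_{j<t}\Gamma_j$. For a machine of finite horizon, a policy is *optimal* if it maximizes the expected return from $\langle s_0,q_0\rangle$.

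### B. LTL and Büchi Automata

We use the standard semantics of LTL [15]. A formula is *co-safe* if it is built from Boolean formulas using $\wedge$, $\vee$, $\bigcirc$ and $\mathsf U$. The maximal probability of satisfying $\varphi$ from $s_0$ is denoted by $Pr_{\max}(\varphi)$.

In the product of an MDP with a nondeterministic Büchi automaton, the agent selects the transitions of the automaton. An automaton for $\varphi$ is *GFM* if, for every finite MDP, the maximal probability of visiting accepting states infinitely often in the product equals $Pr_{\max}(\varphi)$ [4].

**Definition 2** ([1]). The *two-discount machine* of a Büchi automaton has the states of the automaton, and its choices select the transitions. A step from an accepting state has reward $1-\gamma_B$ and discount $\gamma_B$. Every other step has reward $0$ and discount $\gamma$.

This machine is coin-free and its returns lie in $[0,1]$. Its horizon is $1/(1-\gamma)$ when $\gamma\ge\gamma_B$. Definition 1 also covers the $\epsilon$-moves of [1], since such a move can be merged with the next letter into a single choice.

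### C. Problem Statement

A machine is *correct* on $\mathcal M$ if every optimal policy satisfies $\varphi$ with probability $Pr_{\max}(\varphi)$. It *$\lambda$-fails* on $\mathcal M$ if $Pr_{\max}(\varphi)=1$ but some optimal policy satisfies $\varphi$ with probability at most $\lambda$.

**Problem 1.** Given $\varphi$, $\mathcal M$ and a number $M$, how short can the horizon of a correct reward machine with at most $M$ states be?

## III. Trade-off Between Size and Horizon

Throughout, $k,\ell\ge1$ are integers, $\lambda\in(0,1/2]$, and
$$N=2^k,\qquad \Lambda=\ell(N+3).$$

### A. Design of the Specification

Consider a robot that is shown an inventory and then receives a request. The set of *items* is $Y=[N]\times\{0,1\}$, and the first component of an item is its *address*. Items are encoded by propositions $b_0,\dots,b_k$. Two further propositions divide the letters into four types, described by Boolean formulas $\mathsf{item}$, $\mathsf{ask}$, $\mathsf{sep}$ and $\mathsf{end}$. We write letters of the last three types as "$?$", "$;$" and "$\sharp$".

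A *stage* is a word $y_1\cdots y_t\,?\,y$, consisting of a list of items and a request $y$. It is *valid* if $y\in\{y_1,\dots,y_t\}$. A *block* is the word between two consecutive letters $\sharp$. It is *valid* if it consists of one or more valid stages separated by "$;$". Define
$$
\begin{aligned}
\mathsf{req}(\theta)&=\mathsf{item}\ \mathsf U\ \big(\mathsf{ask}\wedge\bigcirc(\mathsf{item}\wedge\theta\wedge\bigcirc(\mathsf{sep}\vee\mathsf{end}))\big),\\
\mathsf{ok}&=\mathsf{item}\ \mathsf U\ \Big(\mathsf{item}\wedge\bigwedge_{i=0}^k\big((b_i\wedge\mathsf{req}(b_i))\vee(\neg b_i\wedge\mathsf{req}(\neg b_i))\big)\Big),\\
\psi_k&=\mathsf{end}\wedge\bigcirc\mathsf{ok}\wedge\bigcirc\big((\mathsf{item}\vee\mathsf{ask}\vee(\mathsf{sep}\wedge\bigcirc\mathsf{ok}))\ \mathsf U\ \mathsf{end}\big).
\end{aligned}
$$
The formula $\mathsf{ok}$ holds exactly when a valid stage starts at the current position and is followed by "$;$" or "$\sharp$". Thus $\psi_k$ is co-safe, has length $O(k)$, and holds at the opening $\sharp$ of a valid block and nowhere else. Our specification asks for infinitely many valid blocks:
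$$\varphi_k=\square\lozenge\psi_k .$$

We use two kinds of automata for $\varphi_k$. The deterministic automaton $\mathcal D$ stores the set of items listed in the current stage, and whether "$?$" has been read. It has three more states: *served*, *idle* (the initial state), and an accepting copy of the empty-list state. Its remaining transitions are as follows.

- A request that belongs to the stored set leads to *served*.
- From *served*, "$;$" leads to the empty-list state, and $\sharp$ leads to its accepting copy.
- From every other state, $\sharp$ leads to the empty-list state.
- Any other request, and any other letter that breaks the format, leads to *idle*. This state is left only on $\sharp$.

For $1\le m\le N$, the automaton $\mathcal A_m$ works in the same way but stores only part of the list. It keeps an address $j$ and a bit string $v$ of length at most $m$, which represent the items $(j,v_1),\dots,(j+|v|-1,v_{|v|})$. When a stage starts, it guesses $j$ and empties $v$. It may skip any listed item. If the item has address $j+|v|$ and $|v|<m$, it may instead append the item's bit to $v$. There is one accepting copy for each $j$.

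**Lemma 1.** *The automata $\mathcal D$ and $\mathcal A_m$ recognize $\varphi_k$ and are GFM. They have at most $2^{2N+1}+3$ and $2^{m+k+2}$ states, respectively.*

*Proof.* The count for $\mathcal D$ is immediate, and $\mathcal A_m$ has at most $2N(2^{m+1}-1)+N+2\le 2^{m+k+2}$ states. Both automata enter an accepting state only after the closing $\sharp$ of a valid block. Conversely, $\mathcal D$ does so after every valid block. So can $\mathcal A_m$, by guessing the address of each request. Hence both recognize $\varphi_k$, and $\mathcal D$ is GFM because it is deterministic.

For $\mathcal A_m$, fix an MDP and a finite-memory policy attaining $Pr_{\max}(\varphi_k)$. A path of the induced finite Markov chain almost surely enters a bottom strongly connected component and traverses each finite path of that component infinitely often [15]. So almost every path satisfying $\varphi_k$ repeats some fixed valid block infinitely often. Select the transitions of $\mathcal A_m$ uniformly at random. Since $\sharp$ restarts the automaton from every state, each repetition is accepted with a probability bounded away from zero, whatever happened before. Accepting states are therefore visited infinitely often with probability $Pr_{\max}(\varphi_k)$. No policy does better, because accepted words satisfy $\varphi_k$. ∎

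In particular, $\varphi_k$ has a GFM automaton with at most $2^{k+3}$ states.

### B. Design of the MDPs

Let $X$ be a finite family of $N$-element subsets of $Y$, with repetitions allowed. For $x\in X$, let $u_x$ list the items of $x$ in lexicographic order.

We define three components. Each has an entry state labeled $\sharp$, emits a block of $\ell$ stages $u_x\,?\,y$, and returns to its entry state. One such cycle takes $\Lambda$ steps. The set $x$ is selected on leaving the separator that opens the stage, and $y$ is selected on leaving the state labeled "$?$".

- The *honest* component has no decisions. In each stage, $x$ is uniform in $X$ and $y$ is uniform in $x$. Every block is valid.
- In the *free* component, the agent selects $x\in X$ and $y\in Y$.
- The *invalid* component is like the free one, but a flag records whether the current block already has an invalid stage. If it has none at the last request, then only $y\notin x$ is allowed. No block is valid.

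The MDP $\mathcal M_X$ has an initial state labeled "$?$" with two actions. The action *safe* enters the honest component. The action *gamble* enters the free component with probability $\lambda$, and the invalid component otherwise.

A state needs to store only the stage number, the flag, the position in the stage, and the current $x$ or $y$. So $\mathcal M_X$ has $O(|X|N\ell)$ states. The action *safe* satisfies $\varphi_k$ surely, while *gamble* satisfies it with probability at most $\lambda$.

A *transversal* is a set containing exactly one item of each address. We identify transversals with strings in $\{0,1\}^N$.

**Lemma 2.** *Let $\gamma_B=1/2$. The two-discount machine of $\mathcal D$ is correct on $\mathcal M_X$ if $1/(1-\gamma)\ge8\Lambda$. If $X$ consists of transversals, then that of $\mathcal A_m$ is correct if $1/(1-\gamma)\ge8\Lambda(N/m)^\ell$.*

*Proof.* No reward is earned in the invalid component, so *gamble* has value at most $\lambda\le1/2$.

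In the honest component, $\mathcal D$ accepts each block with probability $p=1$. For $\mathcal A_m$, let the agent always store the items of addresses $1,\dots,m$. The requested addresses are independent and uniform, so blocks are accepted independently with probability $p=(m/N)^\ell$. In both cases, the time $t_i$ of the $i$-th accepting visit has mean $2+i\Lambda/p$. Since $\gamma^t\ge1-(1-\gamma)t$, the value of *safe* is at least
$$\sum_{i\ge1}2^{-i}\,\mathbb E[\gamma^{t_i}]\ \ge\ 1-(1-\gamma)(2+2\Lambda/p)\ >\ 1/2 .$$
Hence every optimal policy takes *safe*. ∎

### C. Lower Bounds for Discounted Rewards

Our first result shows that $\mathcal D$ can hardly be reduced if the horizon is to remain subexponential in $\ell$.

**Theorem 1.** *Let $d=\binom{2N}{N}$. There is an MDP with $O(dN\ell)$ states on which, for the formula $\varphi_k$:*

1. *every reward machine with fewer than $d$ states and horizon at most $(\lambda/d)\,e^{\ell/(dN)}$ $\lambda$-fails;*
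2. *the two-discount machine of $\mathcal D$, which has at most $5\sqrt N\,d$ states, is correct for $\gamma_B=1/2$ and every horizon of at least $8\Lambda$.*

For fixed $k$ and $\lambda$, the first horizon is exponential in the size of the MDP and the second is linear. For smaller machines, we can determine the base of the exponential.

**Theorem 2.** *Let $\mu$ be an integer with $k+3\le\mu\le N/6-k$. There is an MDP with $O(2^\mu N^3\ell)$ states on which, for the formula $\varphi_k$:*

1. *every reward machine with at most $2^\mu$ states $\lambda$-fails if its horizon is at most*
$$\lambda\,2^{-\mu}\Big(\frac{N}{\mu+k+48}\Big)^{\ell};$$
2. *the two-discount machine of $\mathcal A_{\mu-k-2}$, which has at most $2^\mu$ states, is correct for $\gamma_B=1/2$ and every horizon of at least*
$$8\Lambda\Big(\frac{N}{\mu-k-2}\Big)^{\ell}.$$

Both bases equal $(1+o(1))N/\mu$ as $\mu/k\to\infty$. In Theorems 1 and 2, one MDP defeats all machines of the given size. A much smaller MDP suffices against a given coin-free machine.

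**Theorem 3.** *Let $\mu$ be as in Theorem 2. Every coin-free machine within the size and horizon bounds of Theorem 2(1) $\lambda$-fails for $\varphi_k$ on some MDP with $O(N^2\ell)$ states. The correctness claims of Theorems 1(2) and 2(2) also hold on this MDP.*

The proofs show that, as far as a small machine can tell, an honest block is a mixture of an invalid block and an exponentially unlikely free block. We first express this with Bellman operators.

For $g\in\mathbb R^Q$ and a letter $\alpha$, let
$$(T_\alpha g)(q)=\max_{c}\sum_{q'}\delta(q,\alpha,c,q')\big[r(q,\alpha,c,q')+\Gamma(q,\alpha,c,q')\,g(q')\big].$$
For a word, let $T_{\alpha_1\cdots\alpha_t}=T_{\alpha_1}\cdots T_{\alpha_t}$.

Call $\Phi:\mathbb R^Q\to\mathbb R$ *max-affine* if it is a maximum of finitely many functions $g\mapsto\rho+wg$, where $\rho\in\mathbb R$ and $w$ is a nonnegative row vector. An operator is max-affine if each of its coordinates is. Such maps are monotone and convex, and they are closed under composition, averages and maxima. Every $T_\alpha$ is max-affine.

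For a stage opened by the separator $o$, put $g_y=T_{?y}\,g$ and define
$$
\begin{aligned}
S_x\,g&=T_{ou_x}\Big(\frac1N\sum_{y\in x}g_y\Big),\\
S^{\rm inv}g&=\max_{x\in X}T_{ou_x}\Big(\max_{y\notin x}g_y\Big),\\
S^{\rm free}g&=\max_{x\in X}T_{ou_x}\Big(\max_{y\in Y}g_y\Big).
\end{aligned}
$$
The letter $o$ is determined by the position of the stage in its block, so we omit it from the notation. Clearly $S_x\le S^{\rm free}$ and $S^{\rm inv}\le S^{\rm free}$.

In the next definition, $w_x(q)$ should be read as the discounted probability that the machine is in state $q$ after the list $u_x$.

**Definition 3.** Let $0<z<1$. The family $X$ is *$(M,z)$-forgeable* if the following holds for every set $Q$ of size at most $M$ and all nonnegative vectors $w_x\in\mathbb R^Q$, $x\in X$. There are weights $\beta_x\in[0,1]$ with average at least $1-z$, and numbers $f(x,q,y)\ge0$ that vanish when $y\in x$, such that
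$$\sum_y f(x,q,y)=\beta_xw_x(q),\qquad \sum_x f(x,q,y)\le\kappa(q,y):=\frac1N\sum_{x\ni y}w_x(q).\tag{1}$$

Thus a fraction $1-z$ of the lists can be given invalid requests without making any pair $(q,y)$ more frequent than it is in an honest stage.

**Lemma 3.** *Let $X$ be $(M,z)$-forgeable, let $|Q|\le M$, and let $x$ be uniform in $X$. For every max-affine $\Phi$ and every $g$,*
$$\mathbb E_x\,\Phi(S_xg)\le(1-z)\,\Phi(S^{\rm inv}g)+z\,\Phi(S^{\rm free}g).$$

*Proof.* For each $x$, choose an affine piece $h\mapsto\rho_x+w_xh$ of $\Phi\circ T_{ou_x}$ that attains the maximum at $h=\frac1N\sum_{y\in x}g_y$. Then
$$\sum_x\Phi(S_xg)=\sum_x\rho_x+\sum_{q,y}\kappa(q,y)\,g_y(q).$$
Take $\beta$ and $f$ from Definition 3, and let $e(q,y)=\kappa(q,y)-\sum_xf(x,q,y)\ge0$. Every $x$ has $N$ elements, so $\sum_y\kappa(q,y)=\sum_xw_x(q)$. Hence
$$\sum_ye(q,y)=\sum_x(1-\beta_x)w_x(q).$$
Splitting $\kappa$ into $\sum_xf$ and $e$ gives
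$$
\begin{aligned}
\sum_x\Phi(S_xg)&\le\sum_x\beta_x\Big(\rho_x+w_x\max_{y\notin x}g_y\Big)+\sum_x(1-\beta_x)\Big(\rho_x+w_x\max_{y\in Y}g_y\Big)\\
&\le\sum_x\beta_x\,\Phi(S^{\rm inv}g)+\sum_x(1-\beta_x)\,\Phi(S^{\rm free}g).
\end{aligned}
$$
The second step holds because each affine piece lies below $\Phi\circ T_{ou_x}$ and $\Phi$ is monotone. Now divide by $|X|$ and use $\Phi(S^{\rm inv}g)\le\Phi(S^{\rm free}g)$. ∎

Let $H$, $F$ and $I$ be the optimal Bellman operators for one cycle of the honest, free and invalid components. Each maps the values at the next visit to the entry state to the values at the current visit. They are max-affine, and $H,I\le F$. For $\omega=(x_1,\dots,x_\ell)\in X^\ell$, let $S_\omega=S_{x_1}\cdots S_{x_\ell}$. Moving the averages in $H$ outward by convexity gives, for uniform $\omega$,
$$Hg\le\mathbb E_\omega\,S_\omega g .\tag{2}$$

A single invalid stage spoils a block, so the weight of the free operator decays geometrically with $\ell$.

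**Lemma 4.** *Under the assumptions of Lemma 3, let $\eta=z^\ell$. For every max-affine $\Phi$ and every $g$,*
$$\Phi(Hg)\le\mathbb E_\omega\,\Phi(S_\omega g)\le(1-\eta)\,\Phi(Ig)+\eta\,\Phi(Fg).$$

*Proof.* The first inequality follows from (2), since $\Phi$ is monotone and convex.

Let $F_j$ be the operator of the last $j$ stages of the free component. Let $I_j$ be that of the last $j$ stages of the invalid component, when no invalid stage has occurred yet. Then $I_1=S^{\rm inv}$, $F_1=S^{\rm free}$ and $I_j\le F_j$. After an invalid stage the rest of the block is unrestricted, so for $j\ge2$,
$$I_j\ge S^{\rm inv}F_{j-1},\qquad I_j\ge S^{\rm free}I_{j-1}.\tag{3}$$
We show by induction that the last $j$ stages satisfy, for all max-affine $\Phi$,
$$\mathbb E\,\Phi(S_{x_1}\cdots S_{x_j}g)\le(1-z^j)\,\Phi(I_jg)+z^j\,\Phi(F_jg).$$
The case $j=1$ is Lemma 3. For $j\ge2$, condition on $x_2,\dots,x_j$ and let $g'=S_{x_2}\cdots S_{x_j}g\le F_{j-1}g$. By Lemma 3 and (3),
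$$\mathbb E_{x_1}\Phi(S_{x_1}g')\le(1-z)\,\Phi(I_jg)+z\,\Phi(S^{\rm free}g').$$
The induction hypothesis for $\Phi\circ S^{\rm free}$, together with (3), gives
$$\mathbb E\,\Phi(S^{\rm free}g')\le(1-z^{j-1})\,\Phi(I_jg)+z^{j-1}\,\Phi(F_jg).$$
Combining the last two inequalities completes the induction. ∎

We next pass from one block to the infinite return. An error bound in terms of the largest reward would not suffice, because a machine could attach a huge reward to an event of probability $\eta$. We compare the error with the advantage of the free component instead. For use in Theorem 3, we allow a family of honest operators.

**Lemma 5.** *Let $|Q|\le M$ and $\bar\gamma<1$. Let $I$, $F$ and finitely many $H_\omega$ be max-affine operators whose affine pieces have coefficient sums at most $\bar\gamma$. Denote their fixed points by $V_I$, $V_F$ and $V_\omega$. Assume that $I,H_\omega\le F$. Assume also that, for some distribution of $\omega$, all max-affine $\Phi$ and all $g$,*
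$$\mathbb E_\omega\,\Phi(H_\omega g)\le(1-\eta)\,\Phi(Ig)+\eta\,\Phi(Fg).\tag{4}$$
*If $0\le\eta M/(1-\bar\gamma)\le\lambda$, then some $\omega$ satisfies*
$$(T_?V_\omega)(q_0)\le\big(T_?((1-\lambda)V_I+\lambda V_F)\big)(q_0).\tag{5}$$

*Proof.* The operators are monotone contractions, so $V_I,V_\omega\le V_F$. Put $\Delta=V_F-V_I\ge0$.

Fix $\omega$. Choose an affine piece $g\mapsto\rho_0+wg$ of $g\mapsto(T_?g)(q_0)$ that is attained at $V_\omega$. To obtain (5), it suffices to show
$$w(V_\omega-V_I)\le\lambda\,w\Delta.\tag{6}$$
Similarly, choose a vector $\rho$ and a nonnegative matrix $K$, with row sums at most $\bar\gamma$, such that $H_\omega g\ge\rho+Kg$ for all $g$, with equality at $V_\omega$. Let
$$G=\sum_{j\ge0}K^j,\qquad D=\rho+KV_I-V_I.$$
Write $D=D^+-D^-$ for the positive and negative parts. Since $V_\omega=\rho+KV_\omega$,
$$V_\omega-V_I=GD^+-GD^-.\tag{7}$$

From $\rho+KV_F\le H_\omega V_F\le V_F$ we get $K\Delta\le\Delta-D\le\Delta+D^-$. Therefore the nonnegative vector $E=\Delta+GD^-$ satisfies
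$$KE=K\Delta+GD^--D^-\le E .$$
View $K$ as a Markov chain with killing, and let $\pi(q,q')$ be the probability of ever visiting $q'$ from $q$. The values of $E$ along this chain form a nonnegative supermartingale, so $\pi(q,q')E(q')\le E(q)$. Moreover, $G(q,q')=\pi(q,q')G(q',q')$ and $G(q',q')\le1/(1-\bar\gamma)$. Summing over $q'$ yields
$$G\Delta\le GE\le\frac{M}{1-\bar\gamma}\,E.\tag{8}$$

If $wE=0$ for some $\omega$, then $w(V_\omega-V_I)\le w\Delta=0$, and (6) holds. Otherwise, for each $\omega$, let $p_\omega$ be the row vector that equals $wG/(wE)$ on the coordinates where $D>0$ and is zero elsewhere. Here $w$, $G$, $E$ and $D$ are those belonging to $\omega$. Define the max-affine function
$$\Phi(g)=\max_\omega\ p_\omega(g-V_I).$$
It has three properties:

- $\Phi(IV_I)=\Phi(V_I)=0$;
- $\Phi(FV_I)\le\Phi(V_F)\le M/(1-\bar\gamma)$, by (8);
- $\Phi(H_\omega V_I)\ge p_\omega D=wGD^+/(wE)$ for every $\omega$.

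Hence (4), applied with $g=V_I$, gives an $\omega$ with $wGD^+\le\lambda\,wE$. For this $\omega$, (7) implies
$$w(V_\omega-V_I)\le\lambda\,w\Delta+\lambda\,wGD^--wGD^-\le\lambda\,w\Delta,$$
which is (6). ∎

It remains to construct forgeable families.

**Lemma 6.** *The family of all $d$ subsets of $Y$ of size $N$ is $(d-1,\,1-1/(dN))$-forgeable.*

*Proof.* For each $q$, at most one $x$ is the unique maximizer of $w_x(q)$. Since $|Q|<d$, some $x^*$ is the unique maximizer for no $q$. For each $q$, choose $x\ne x^*$ with $w_x(q)\ge w_{x^*}(q)$. The two sets have the same size, so there is an item $y_q\in x\setminus x^*$.

Set $\beta_{x^*}=1/N$ and $f(x^*,q,y_q)=w_{x^*}(q)/N$, and set all other values to zero. Then (1) holds, because $\kappa(q,y_q)\ge w_x(q)/N$. The average of $\beta$ is $1/(dN)$. ∎

**Lemma 7.** *If $k+3\le\mu\le N/6-k$, then some family of $2^\mu N^2$ transversals is $(2^\mu,z)$-forgeable with $z=(\mu+k+48)/N$.*

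*Proof.* The assumption forces $N\ge128$, so $z<1$. Call a subset of $\{0,1\}^N$ *small* if it is a Hamming ball of radius $N/4$, or a subcube that fixes more than $\mu+k$ coordinates. A small set has uniform measure at most $2^{-\mu-k}$. For balls this follows from Hoeffding's inequality, as $e^{-N/8}\le2^{-N/6}$.

Draw $2^\mu N^2$ independent uniform strings. A small set contains at most $N$ of them in expectation. By the Chernoff bound [16, Thm. 4.4], it contains $6N$ or more with probability at most $2^{-6N}$. There are at most $3^N+2^N$ small sets. We can therefore fix an outcome $X$ that has fewer than $6N$ members in each of them.

Now let the vectors $w_x$ be given, and ignore any $q$ for which all $w_x(q)$ vanish. For each remaining $q$, let $P_q$ be the distribution on $X$ proportional to $w_x(q)$. Discard members of $X$ in two steps:

1. Discard those within distance $N/4$ of a coordinatewise majority string of $P_q$.
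2. While the undiscarded members of some small subcube have $P_q$-mass above $1/8$, discard them.

The second step occurs at most seven times for each $q$. In total, at most $2^\mu\cdot8\cdot6N$ members are discarded, which is a fraction $48/N$ of $X$. Let $\zeta=(\mu+k)/N$. Put $\beta_x=0$ on discarded members and $\beta_x=1-\zeta$ on the others. The average of $\beta$ is at least $1-z$.

Fix $q$ and divide (1) by $\sum_xw_x(q)$. We must send a supply $(1-\zeta)P_q(x)$ from each undiscarded $x$ to items outside $x$. Item $y$ has capacity $P_q\{x:y\in x\}/N$. Each capacity is at most $1/N$, and the capacities sum to $1$.

For a nonempty set $Z$ of undiscarded members, let $J=\bigcap_{x\in Z}x$. The items available to $Z$ are those of $Y\setminus J$. By the max-flow min-cut theorem, it suffices to show that they have total capacity at least $(1-\zeta)P_q(Z)$.

- If $|J|\le\mu+k$, their capacity is at least $1-|J|/N\ge1-\zeta$.
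- If $|J|>\mu+k$, then $Z$ lies in a small subcube, so $P_q(Z)\le1/8$ by the second step. Any $x\in Z$ differs from the majority string at more than $N/4$ addresses. At each of these addresses, the majority item lies outside $x$, hence outside $J$, and has capacity at least $1/(2N)$. The total capacity therefore exceeds $1/8$.

Thus the required numbers $f(x,q,y)$ exist for every $q$. ∎

We can now prove the theorems.

*Proof of Theorems 1 and 2.* Let $X$ be $(M,z)$-forgeable. Consider a machine with at most $M$ states and horizon at most $\lambda z^{-\ell}/M$. By Lemma 4, we may apply Lemma 5 to the single honest operator $H$, with $\eta=z^\ell$ and $\bar\gamma=\max\Gamma$. The left side of (5) is the value of *safe* in $\mathcal M_X$, and the right side is the value of *gamble*. Hence some optimal policy gambles, and the machine $\lambda$-fails.

For Theorem 1(1), take $X$ from Lemma 6 and use $(1-1/(dN))^{-\ell}\ge e^{\ell/(dN)}$. For Theorem 2(1), take $X$ from Lemma 7. The second parts follow from Lemmas 1 and 2. For the size of $\mathcal D$, note that $d\ge2^{2N}/(2\sqrt N)$, so $2^{2N+1}+3\le5\sqrt N\,d$. ∎

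*Proof of Theorem 3.* Take $X$ and $z$ from Lemma 7. We replace each component by one that does not store $x$.

For $\omega=(x_1,\dots,x_\ell)\in X^\ell$, the new honest component always lists $x_j$ in stage $j$, and draws the request uniformly from $x_j$. It has $O(N\ell)$ states. By convexity, its cycle operator satisfies $H_\omega\le S_\omega\le F$.

In the new free component, the agent builds an arbitrary transversal one address at a time, and then selects any request. The new invalid component is the same, except that the agent may name an item when a stage starts. The list must then omit this item, and the request must equal it. If no item has been named before the last stage of a block, one must be named in that stage. These two components have $O(N^2\ell)$ states, and every block of the invalid one is invalid. Denote their cycle operators by $\tilde F$ and $\tilde I$.

For a coin-free machine, each affine piece of $T_\alpha$ depends on a single coordinate, so $T_\alpha$ commutes with maxima. The old and new free and invalid components have deterministic transitions. The cycle operator of each is therefore the maximum of $T_u$ over the words $u$ that it can emit in one cycle. Comparing these sets of words gives
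$$I\le\tilde I\le\tilde F,\qquad F\le\tilde F .$$
By Lemma 4, the operators $H_\omega$, $\tilde I$ and $\tilde F$ satisfy (4) with uniform $\omega$ and $\eta=z^\ell$. Lemma 5 gives an $\omega$ for which *gamble* is optimal in the MDP built from the new components. The machine $\lambda$-fails on this MDP. The proof of Lemma 2 applies to it unchanged. ∎

For the MDPs above with $\ell=N$, the size can be made singly exponential in $k$ by using $\mathcal A_1$, and the horizon by using $\mathcal D$. A coin-free machine cannot achieve both.

**Corollary 1.** *Let $k\ge9$. Every coin-free machine with at most $2^{2^{k-3}}$ states and horizon at most $2^{2^k}$ $\tfrac12$-fails for $\varphi_k$ on some MDP with $O(8^k)$ states. On this MDP, the two-discount machine of $\mathcal D$ is correct with horizon $O(4^k)$.*

*Proof.* Apply Theorem 3 with $\mu=N/8$, $\ell=N$ and $\lambda=1/2$. For $k\ge9$, this $\mu$ is admissible and $\mu+k+48\le N/4$. The bound on the horizon is thus at least $2^{-1-N/8}\,4^N\ge2^N$. ∎

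**Remark 1.** The machines observe labels, as in [1], and not the identities of MDP states or actions. Some such restriction is necessary in Theorems 1 and 2, since a machine designed for $\mathcal M_X$ could otherwise reward the action *safe* directly.

## IV. Extension and Case Study

### A. Finite Episodes and Undiscounted Rewards

Some reward schemes leave steps undiscounted [2], [7], so that their horizon in the sense of Definition 1 is infinite. In practice they are run on episodes of finite length. The same obstruction then applies to this length.

**Corollary 2.** *Let $X$ be $(M,z)$-forgeable, and consider a machine with at most $M$ states and arbitrary discounts in $[0,1]$. If $t\le\lambda z^{-\ell}$, then some policy maximizing the expected $t$-step return on $\mathcal M_X$ takes the action gamble.*

*Proof.* Let a letter read before time $t$ act by $T_\alpha$, let later letters act by the identity, and use the terminal vector $0$ after $t$ cycles. All stages have the same length, so corresponding positions in the three components are read at the same time. The proofs of Lemmas 3 and 4 use only that letters act by max-affine operators. Taking $\Phi$ to be a coordinate, we get $H\le(1-\eta)I+\eta F$ in every cycle, with $\eta=z^\ell$.

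Let $V_H^j$, $V_I^j$ and $V_F^j$ be the values with $j$ cycles left, and let $\theta_j=(1-\eta)^j$. We claim that
$$V_H^j\le\theta_jV_I^j+(1-\theta_j)V_F^j .$$
This is trivial for $j=0$. If it holds for $j$, then convexity of $I$ and the inequalities $H,I\le F$ give
$$V_H^{j+1}\le(1-\eta)\big(\theta_jV_I^{j+1}+(1-\theta_j)V_F^{j+1}\big)+\eta V_F^{j+1},$$
which is the claim for $j+1$. Since $1-\theta_t\le t\eta\le\lambda$, we obtain $V_H^t\le(1-\lambda)V_I^t+\lambda V_F^t$. Applying the monotone operator of the initial letter finishes the proof. ∎

The optimal $t$-step value is also the $t$-th iterate of synchronous value iteration started from zero. On the MDPs of Theorems 1 and 2, with machines within the size bounds of their first parts, this iteration therefore needs exponentially many steps in $\ell$ before it strictly prefers *safe*.

### B. An Inventory with 2048 Items

Let $k=10$, $\ell=20$, $\mu=20$ and $\lambda=1/2$, and consider the MDP of Theorem 2. The two-discount machine of $\mathcal D$ is correct with horizon $8\cdot20\cdot1027=164{,}320$. In contrast, every correct machine with at most $2^{20}$ states has horizon greater than
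$$2^{-21}\,(1024/78)^{20}>10^{16}.$$
This applies to every choice of rewards and discounts on the GFM automaton $\mathcal A_1$, which has at most $8192$ states. Under the action *safe*, the environment completes a valid block every $20{,}540$ steps. The delay arises because a small machine can almost never confirm that it has done so.

## V. Conclusion

We showed that the automaton and the discount threshold in the method of [1] cannot be improved independently. For the formulas $\varphi_k$, GFM automata of singly exponential size exist, yet a subexponential horizon on our MDPs requires a label-based reward machine of doubly exponential size. On the MDPs of Theorem 2, when $\mu/k\to\infty$, no such machine asymptotically improves the base of the exponential achieved by the two-discount reward. These are worst-case results, and they leave room for succinct automata to help on other tasks. It remains open to characterize the formulas for which they do, and to determine whether Theorem 3 extends to machines with random transitions.

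## References

[1] A. K. Bozkurt, Y. Wang, M. M. Zavlanos, and M. Pajic. Control synthesis from linear temporal logic specifications using model-free reinforcement learning. In *ICRA*, 2020. arXiv:1909.07299.

[2] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Omega-regular objectives in model-free reinforcement learning. In *TACAS*, 2019.

[3] S. Sickert, J. Esparza, S. Jaax, and J. Křetínský. Limit-deterministic Büchi automata for linear temporal logic. In *CAV*, 2016.

[4] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. In *TACAS*, 2020.

[5] S. Schewe and Q. Tang. On the succinctness of good-for-MDPs automata. arXiv preprint, 2023.

[6] C. Weinhuber, G. De Giacomo, Y. Li, S. Schewe, and Q. Tang. Good-for-MDP state reduction for stochastic LTL planning. arXiv preprint, 2025.

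[7] C. Voloshin, A. Verma, and Y. Yue. Eventual discounting temporal logic counterfactual experience replay. In *ICML*, 2023. arXiv:2303.02135.

[8] D. Shao and M. Kwiatkowska. Sample efficient model-free reinforcement learning from LTL specifications with optimality guarantees. In *IJCAI*, 2023. arXiv:2305.01381.

[9] Z. Xuan and Y. Wang. Convergence guarantee of dynamic programming for LTL surrogate reward. arXiv:2408.05438, 2024.

[10] R. Alur, S. Bansal, O. Bastani, and K. Jothimurugan. A framework for transforming specifications in reinforcement learning. In *Principles of Systems Design*. Springer, 2022.

[11] C. Yang, M. Littman, and M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. In *IJCAI*, 2022. arXiv:2111.12679.

[12] O. Kupferman and M. Y. Vardi. From linear time to branching time. *ACM Transactions on Computational Logic*, 6(2), 2005.

[13] J. Goldstine, C. M. R. Kintala, and D. Wotschke. On measuring nondeterminism in regular languages. *Information and Computation*, 86(2), 1990.

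[14] R. Toro Icarte, T. Q. Klassen, R. Valenzano, and S. A. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. In *ICML*, 2018.

[15] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[16] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
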